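\documentclass[paper=a4, fontsize=11pt]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\SA}{\mathbb{S}_{\mathcal A}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\Large A counting proof of the optimal rate\\ for shape-regular regression maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bettinger, Portier and Saumard showed that averaging over shape-regular cells from a Vapnik-Chervonenkis class estimates a Lipschitz regression function at the optimal rate, pointwise and in sup-norm, however the cells depend on the data. Their proof rests on Vapnik's relative deviation inequality. We give a short proof that needs no such inequality. It consists of one double count and one union bound over the noise. It also establishes the numerical constants of the original 2025 statement, for which the 2026 revision requires a stronger hypothesis. A short proof that shape regularity is necessary is included.
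\end{abstract}

\section{Introduction}\label{s:intro}

Let $g(x)=\EE[Y|X=x]$ be the regression function of a real response $Y$ on a covariate $X\in\RR^d$ with law $P$. Given $n$ observations, a local averaging rule estimates $g(x)$ by the mean response in a cell $\cV(x)$ containing $x$. Histograms, nearest neighbors and regression trees are all of this form. For Lipschitz $g$, the best possible sup-norm rate is $(\log(n)/n)^{1/(d+2)}$ \cite{Sto82}.

The main theorem of Bettinger, Portier and Saumard \cite[Theorem 12]{BPS25} says that this rate is attained when the cells lie in a Vapnik-Chervonenkis (VC) class, have the right volume, and are \textit{shape-regular}, meaning that $\diam(\cV(x))^d$ is at most a constant times the volume. The cells may be chosen after seeing all the data. The theorem is read off from an explicit error bound \cite[Theorem 6]{BPS25}, whose proof has two probabilistic stages. A union bound first controls the mean noise in each cell in terms of its empirical mass $P_n(\cV(x))$. The normalized Vapnik inequality then shows that $P_n(A)$ is at least a fixed fraction of $P(A)$, simultaneously for all large sets $A$ in the class.

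The second stage is the harder one, and it is quoted from \cite{AST93}. The classical proof uses a second sample of size $n$, a lower bound on the probability that a binomial variable reaches its mean \cite{GM14}, random signs and Hoeffding's inequality. The most elementary proof we know is that of Portier \cite{Por26}. It keeps the second sample and the random signs, replaces the binomial bound by a convexity lemma and Jensen's inequality, and treats sets without observations separately.

In this note we remove the second stage. We add about $\log n$ extra covariates and count, in two ways, the traces of the class that contain all of them (Lemma \ref{lem:count}). By the inequality $t\le e^{t-1}$, this count dominates the union bound over the noise term by term. The mean noise is thus controlled directly in terms of $P(A)$, for cells of all sizes at once, and the same sum rules out empty cells (Theorem \ref{th:var}). No random signs and no concentration inequality for the covariates appear. The only outside facts are Sauer's lemma and the tail bound for a sub-Gaussian mean, both of which the first stage of \cite{BPS25} already uses. The argument also gives the error bound with the constant $8$ in the cell size condition, as stated in \cite{BPS25}, whereas the revised version \cite{BPS26} requires $36$.

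Enlarging the sample and using exchangeability is the idea of Vapnik and Chervonenkis \cite{VC71}, and extra samples of size other than $n$ appear in \cite{Dev82,Cat04,LLM21}. Reading a $k$-th power of a probability as an event on $k$ fresh points, and then counting, is a known device in scenario optimization \cite{CG08}. A related identity is applied to support vector machines in \cite{HK26}. Moment bounds summed over the ranges defined by a random sample go back to Clarkson and Shor \cite{CS89}. Conditioning on the covariates before the union bound, and the treatment of the bias, are taken from \cite{BPS25}. What we believe to be new is the weighted count of Lemma \ref{lem:count} and its use to sum the tail probabilities of the noise.

Section \ref{s:back} fixes the setting. Section \ref{s:dev} states the counting lemma and the bound on the noise. Section \ref{s:shape} states the main theorem and its converse. The proofs are gathered in Section \ref{s:proofs}, and the two outside facts in Section \ref{s:aux}.

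\section{Mathematical background}\label{s:back}

\subsection{Regression set-up}

Let $(X_i,Y_i)$, $i\in[n]=\{1,\dots,n\}$, be independent copies of $(X,Y)$, where $X$ takes its values in $S_X\subset\RR^d$. We write $P$ for the law of $X$, $P_n$ for the empirical law of $X_1,\dots,X_n$, and $\lambda$ for Lebesgue measure. Put $\varepsilon=Y-g(X)$ and $\varepsilon_i=Y_i-g(X_i)$. The noise is assumed conditionally sub-Gaussian.\footnote{The exponent is misprinted in \cite{BPS25}, with $\sigma^2$ in the denominator. The form given here is the one used in the proofs of \cite{BPS25} and stated in \cite{BPS26}.}
\begin{itemize}
\item[(E)] There is $\sigma>0$ such that $\EE[e^{t\varepsilon}|X]\le e^{t^2\sigma^2/2}$ for all $t\in\RR$.
\end{itemize}
Diameters and Lipschitz constants refer to the Euclidean norm, and $L(V)$ is the Lipschitz constant of the restriction of $g$ to $V$. An upper bound with a zero denominator is read as $+\infty$.

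\subsection{Local maps and traces}

For $A\subset\RR^d$ and nonempty $I\subset[n]$, set
\[
I(A)=\{i\in[n]:X_i\in A\},\qquad \bar\varepsilon_I=\frac1{|I|}\sum_{i\in I}\varepsilon_i .
\]

\begin{definition}
A local map $\cV$ assigns to each $x\in S_X$ a Borel subset $\cV(x)$ of $S_X$ containing $x$. The estimator $\hat g_\cV(x)$ is the mean of the $Y_i$ over $i\in I(\cV(x))$, and is $0$ if there is no such $i$.
\end{definition}

The map may depend in any way on the sample and on additional randomness. Only the class from which it picks its cells is restricted. The \textit{trace} of a set $A$ on points $x_1,\dots,x_j$ is $\{i\in[j]:x_i\in A\}$. The shattering coefficient $\SA(j)$ of a class $\cA$ is the largest number of distinct traces that its members can leave on $j$ points. The VC dimension of $\cA$ is the largest $v$ with $\SA(v)=2^v$.

\begin{definition}
A local map is VC with dimension $v$ if all its cells belong to a deterministic class $\cA$ of Borel sets with VC dimension $v$.
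\end{definition}

Uniform results over VC classes need a measurability convention \cite{DD80}, which is left implicit in \cite{BPS25}. Ours is that, for each $j$ and $T\subset[j]$, the set of $(x_1,\dots,x_j)$ on which some member of $\cA$ has trace $T$ is universally measurable. This holds for countable classes, balls and rectangles. More generally it holds for any class $\{A_\theta\}$ indexed by a Polish space such that $\{(x,\theta):x\in A_\theta\}$ is Borel.

\section{A deviation bound by counting}\label{s:dev}

In this section $\cA$ is a deterministic class of Borel sets. We first state a fact about the covariates alone, and then its consequence for the noise.

\subsection{A weighted count of traces}

Fix an integer $k\ge1$ and let $K=\{n+1,\dots,n+k\}$. Draw extra covariates $X_i$, $i\in K$, from $P$, independently of each other and of the sample. Let $\cT$ be the family of traces of $\cA$ on $X_1,\dots,X_{n+k}$. For $I\subset[n]$, define
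\[
\mu_I=n\,\PP\left(I\cup K\in\cT \,\middle|\, X_1,\dots,X_n\right)^{1/k},
\]
where the conditional probability is the integral over the extra points with $X_1,\dots,X_n$ held fixed. The next lemma says that $\mu_I$ bounds $nP(A)$ for every $A\in\cA$ with $I(A)=I$, and that it is seldom much larger than $|I|+k$.

\begin{lemma}\label{lem:count}
We have $nP(A)\le\mu_{I(A)}$ for all $A\in\cA$, and
\[
\EE\sum_{I\subset[n]}\left(\frac{\mu_I}{|I|+k}\right)^k\le\SA(n+k).
\]
\end{lemma}

\subsection{A bound for the variance term}

\begin{theorem}\label{th:var}
Let $n,k\ge1$ be integers, let $m>0$, and assume \textup{(E)}. With probability at least $1-2\,\SA(n+k)\,e^{-k+k^2/m}$, every $A\in\cA$ with $n\max(P_n(A),P(A))\ge m$ satisfies
\[
I(A)\neq\emptyset\qquad\text{and}\qquad nP(A)\,\bar\varepsilon_{I(A)}^{\,2}\le2\sigma^2k .
\]
\end{theorem}

Theorem 2 of \cite{BPS25} is a bound of the same kind with $P_n(A)$ in place of $P(A)$. Having the true mass here is what makes a second stage unnecessary.

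\section{Shape regularity}\label{s:shape}

\subsection{An error bound under minimal mass}

The following assumption and definition are those of \cite{BPS25}.
\begin{itemize}
\item[(X)] There are $\kappa>0$ and a density $f_X$ such that, almost surely, $P(\cV(x))\ge\kappa f_X(x)\lambda(\cV(x))$ for all $x\in S_X$.
\end{itemize}

\begin{definition}\label{def:large}
A VC local map with dimension $v\ge1$ is $(\delta,n)$-large if, almost surely, all its cells satisfy
\[
n\max\big(P_n(\cV(x)),P(\cV(x))\big)\ge8\log\big(4(2n+1)^v/\delta\big).
\]
\end{definition}

From now on we write
\[
\ell=\log\big((n+1)^v/\delta\big).
\]

\begin{theorem}[Theorem 6 of \cite{BPS25}]\label{th:error}
Let $n\ge1$ and $\delta\in(0,1/3)$. Assume \textup{(E)} and \textup{(X)}, let $g$ be $L$-Lipschitz on $S_X$, and let $\cV$ be a $(\delta,n)$-large VC local map with dimension $v$. With probability at least $1-3\delta$, for all $x\in S_X$,
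\[
|\hat g_\cV(x)-g(x)|\le\sqrt{\frac{3\sigma^2\ell}{n\kappa f_X(x)\lambda(\cV(x))}}+L(\cV(x))\diam(\cV(x)).
\]
\end{theorem}

The proof in \cite{BPS25} obtains the factor $3$ from the claim that $P_n\ge\frac23P$ on all cells. Under Definition \ref{def:large}, the normalized Vapnik inequality gives only $P_n\ge(1-1/\sqrt2)P$, and $1-1/\sqrt2<2/3$. This slip affects the constant and not the rate. In \cite[Definition 6 and Theorem 7]{BPS26} the number $8$ is raised to $36$, the value at which that inequality does give $2/3$. Our proof shows that the original statement is correct as it stands.

\subsection{Shape-regular sets}

\begin{definition}
Let $\gamma>0$. A set $V$ is $\gamma$-shape-regular ($\gamma$-SR) if $\diam(V)^d\le\gamma\lambda(V)$. A local map is $\gamma$-SR if each of its cells is.
\end{definition}

The need for this condition is shown by \cite[Proposition 10]{BPS25}. That result plays no part in the proof of the main theorem, but it also has a short proof. We state it as in \cite[Proposition 5]{BPS26}, where the cell is deterministic and the lower bound on the noise variance is explicit.

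\begin{proposition}\label{prop:lower}
Let $X$ be uniform on $[0,1]^d$ and $g(x)=x_1+\dots+x_d$. Assume $\EE[\varepsilon^2|X]\ge\sigma_0^2>0$. Let $\cV(0)=V=\prod_{j=1}^d[0,h_j]\subset[0,1]^d$ be deterministic, with $n\lambda(V)\ge1$ and $\diam(V)^d\ge\bar\gamma\lambda(V)$ for some $\bar\gamma>0$. Then
\[
\EE\big[(\hat g_\cV(0)-g(0))^2\big]^{1/2}\ge\frac{1-e^{-1}}2\left(\frac{\bar\gamma\sigma_0^2}n\right)^{1/(d+2)}.
\]
\end{proposition}

The earlier statements require $n\lambda(V)\ge2^{d+4}\log2$ and have a constant depending on $d$.

\subsection{The optimal rate for shape-regular maps}

We can now state the main theorem, with the constants hidden by the symbols $\asymp$ and $\lesssim$ in \cite{BPS25} written out.

\begin{theorem}[Theorem 12 of \cite{BPS25}]\label{th:main}
In the setting of Theorem \ref{th:error}, let $r=(\ell/n)^{1/(d+2)}$. Suppose that $\cV$ is $\gamma$-SR and that $a_-r^d\le\lambda(\cV(x))\le a_+r^d$ for all $x\in S_X$, where $a_-,a_+>0$. Put $a=\max(a_-^{-1/2},a_+^{1/d})$. With probability at least $1-3\delta$, for all $x\in S_X$,
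\[
|\hat g_\cV(x)-g(x)|\le a\left(\sqrt{\frac{3\sigma^2}{\kappa f_X(x)}}+L(\cV(x))\gamma^{1/d}\right)r .
\]
If moreover $f_X\ge b>0$ on $S_X$, then on the same event
\[
\sup_{x\in S_X}|\hat g_\cV(x)-g(x)|\le a\left(\sqrt{\frac{3\sigma^2}{\kappa b}}+L\gamma^{1/d}\right)r .
\]
\end{theorem}

\section{Proofs}\label{s:proofs}

\subsection*{Proof of Lemma \ref{lem:count}}

Fix $X_1,\dots,X_n$ and $A\in\cA$. With probability $P(A)^k$ all the extra points fall in $A$, and then $I(A)\cup K\in\cT$. This is the first claim.

For an ordered $k$-tuple $J$ of distinct indices in $[n+k]$, let
\[
W_J=\sum_{T\in\cT,\ T\supset J}|T|^{-k}.
\]
A set $T$ contains at most $|T|^k$ such tuples, so $\sum_JW_J\le|\cT|\le\SA(n+k)$. There are at least $n^k$ tuples, and by exchangeability each $W_J$ has the same mean as $W_K$. Hence
\[
\SA(n+k)\ge n^k\,\EE W_K=\sum_{I\subset[n]}\frac{n^k\,\PP(I\cup K\in\cT)}{(|I|+k)^k}=\EE\sum_{I\subset[n]}\left(\frac{\mu_I}{|I|+k}\right)^k,
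\]
which is the second claim. \qed

\subsection*{Proof of Theorem \ref{th:var}}

Condition on $X_1,\dots,X_n$, which fixes the $\mu_I$. Consider the sets $I\subset[n]$ with $\mu_I>0$ and $\max(|I|,\mu_I)\ge m$. Call such a set \textit{bad} if it is empty or if $\mu_I\bar\varepsilon_I^{\,2}>2\sigma^2k$. If the conclusion fails for some $A$, then $P(A)>0$, and $I(A)$ is bad because $\mu_{I(A)}\ge nP(A)$.

For each $I$ under consideration,
\begin{equation}\label{eq:tangent}
\frac{|I|+k}{\mu_I}\le\exp\left(\frac{|I|}{\mu_I}-1+\frac km\right).
\end{equation}
Indeed, if $\mu_I\ge m$, apply $t\le e^{t-1}$ to the left-hand side. If $|I|\ge m$, apply it to each of the two factors $|I|/\mu_I$ and $1+k/|I|$.

Lemma \ref{lem:tail}, followed by the $k$-th power of \eqref{eq:tangent}, gives
\[
\PP(I\text{ is bad}\mid X_1,\dots,X_n)\le2e^{-k|I|/\mu_I}\le2e^{-k+k^2/m}\left(\frac{\mu_I}{|I|+k}\right)^k,
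\]
the first inequality being trivial when $I=\emptyset$. Sum over $I$, take expectations and apply Lemma \ref{lem:count}. \qed

\subsection*{Proof of Theorem \ref{th:error}}

We apply Theorem \ref{th:var} with $m=8\ell$ and $k=\lfloor3\ell/2\rfloor$. By Definition \ref{def:large}, every cell meets the size condition. That definition also forces $n\ge8\ell$ and $n\ge8\log36>24$. Hence $k\le n/2$ and $\ell>\log75>4$, so that $k\ge3\ell/2-1\ge5\ell/4$. Using Lemma \ref{lem:sauer} for the second bound, we get
\[
k-\frac{k^2}m\ge\frac{13}{16}\,k\ge\ell,\qquad
\SA(n+k)\le\sum_{j=0}^v\frac{(3n/2)^j}{j!}\le\frac32\sum_{j=0}^vn^j\le\frac32(n+1)^v .
\]
The exceptional event therefore has probability at most $3(n+1)^ve^{-\ell}=3\delta$. Outside it, for every $x$, the set $I=I(\cV(x))$ is nonempty and
\[
|\hat g_\cV(x)-g(x)|\le|\bar\varepsilon_I|+\max_{i\in I}|g(X_i)-g(x)|\le\sqrt{\frac{3\sigma^2\ell}{nP(\cV(x))}}+L(\cV(x))\diam(\cV(x)).
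\]
Assumption (X) completes the proof. \qed

\subsection*{Proof of Proposition \ref{prop:lower}}

Let $N=|I(V)|$, $D=\diam(V)$ and $q=\PP(N\ge1)\ge1-e^{-1}$. Given $I(V)$, the responses in $V$ are independent, with mean $\frac12\sum_jh_j\ge D/2$ and variance at least $\sigma_0^2$. Since $g(0)=0$, the conditional mean squared error is at least $D^2/4+\sigma_0^2/N$ when $N\ge1$. By the Cauchy-Schwarz inequality, $q^2\le n\lambda(V)\,\EE[N^{-1};N\ge1]$. With $\rho=(\bar\gamma\sigma_0^2/n)^{1/(d+2)}$, it follows that
\[
\EE\big[(\hat g_\cV(0)-g(0))^2\big]\ge\frac{qD^2}4+\frac{q^2\sigma_0^2}{n\lambda(V)}\ge\frac{q^2}4\left(D^2+\frac{\rho^{d+2}}{D^d}\right)\ge\frac{q^2\rho^2}4 .
\]
The last step uses the first term if $D\ge\rho$ and the second otherwise. \qed

\subsection*{Proof of Theorem \ref{th:main}}

Since $\ell/n=r^{d+2}$, the hypotheses give $\ell/(n\lambda(\cV(x)))\le r^2/a_-$ and $\diam(\cV(x))\le(\gamma a_+)^{1/d}r$. Inserting these in Theorem \ref{th:error} yields the first bound. The second follows from $f_X\ge b$ and $L(\cV(x))\le L$. \qed

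\section{Auxiliary results}\label{s:aux}

Both results below are classical.

\begin{lemma}[sub-Gaussian tail]\label{lem:tail}
Under \textup{(E)}, almost surely, for all nonempty $I\subset[n]$ and all $t>0$,
\[
\PP(|\bar\varepsilon_I|>t\mid X_1,\dots,X_n)\le2e^{-|I|t^2/(2\sigma^2)}.
\]
\end{lemma}

\begin{proof}
Given the covariates, the $\varepsilon_i$ are independent and satisfy the bound in (E). Apply Markov's inequality to $\exp(\pm t\sigma^{-2}\sum_{i\in I}\varepsilon_i)$.
\end{proof}

The second serves only to express the probability in Theorem \ref{th:var} through the VC dimension.

\begin{lemma}[Sauer \cite{Sau72}]\label{lem:sauer}
If $\cA$ has VC dimension $v$, then $\SA(s)\le\sum_{j=0}^v\binom sj$ for every integer $s\ge1$.
\end{lemma}

\end{document}
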